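\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\renewcommand{\epsilon}{\varepsilon}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\cube}{\{\pm1\}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}

\title{Weakly Convex Learning Takes $1/\epsilon^4$ Examples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A loss is weakly convex if adding a quadratic makes it convex. For Lipschitz losses of this kind, the stochastic subgradient method finds an $\epsilon$-stationary point of the Moreau envelope of the population risk with $O(1/\epsilon^4)$ examples, in any dimension. Convex losses need only $\tilde O(1/\epsilon^2)$ examples, and losses whose curvature is bounded from both sides need only $O(1/\epsilon^3)$. Is the fourth power a weakness of the algorithm, or is that much data necessary?

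We show that it is necessary. Every learner needs $\Omega(1/\epsilon^4)$ examples, even if it knows the loss function, has unlimited computation and reuses its sample freely. For $G$-Lipschitz, $\rho$-weakly convex losses with initial gap $\Delta\le G^2/\rho$, the dimension-free sample complexity is $\Theta(\rho\Delta G^2/\epsilon^4)$, with no logarithmic factors. In our construction all losses share a global minimizer and there are no spurious stationary points. Still, a learner with too few examples stays at constant distance from every approximately stationary point. The dimension of the construction is exponential in $1/\epsilon^2$.
\end{abstract}

\section{Introduction}
Weakly convex optimization is a standard framework for learning problems that are neither convex nor smooth \cite{DR18,DG19,DD19}. It assumes only that the curvature of the loss is bounded from below. This holds for every composition of a Lipschitz convex function with a smooth map, which covers robust phase retrieval, robust matrix factorization and the hinge loss of a smooth predictor. Global minimization is out of reach here, and the accepted goal is a point at which the Moreau envelope of the population risk has a small gradient.

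The basic guarantee is due to Davis and Drusvyatskiy \cite{DD19}. Given independent examples $z_1,\ldots,z_n$, run
\begin{equation}\label{eq:sgd}
w_{i+1}=w_i-\alpha g_i,\qquad g_i\in\partial f(w_i,z_i),
\end{equation}
and return a random iterate. Then $n=O(1/\epsilon^4)$ examples suffice for accuracy $\epsilon$, whatever the dimension. Methods that extract more from each example, such as the stochastic prox-linear and proximal point methods, are more robust in practice \cite{AD19}, but their known guarantees have the same exponent \cite{DD19}. The exponent also appears as the non-private term in the rate for private weakly convex learning \cite{BGM21}.

There are reasons to expect a better rate. Update \eqref{eq:sgd} evaluates each loss at one point and then discards it. When the curvature of each loss is bounded from both sides, two evaluations per example already reduce the cost to $O(1/\epsilon^3)$ \cite{FLLZ18}. When each loss is convex, no upper bound on the curvature is needed and $\tilde O(1/\epsilon^2)$ examples suffice \cite{DD18}. Even for weakly convex losses, $O(1/\epsilon^2)$ examples are enough to estimate the gradient of the envelope at any fixed point, since that is a strongly convex problem. A learner might hope to use one such batch many times. This leads to the following question:
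\begin{center}
\emph{How many examples are needed to find an $\epsilon$-stationary point of the population risk\\ when every loss is Lipschitz and weakly convex, and the learner is unrestricted?}
\end{center}
The best published lower bound that we know of is the $\Omega(1/\epsilon^2)$ inherited from the convex case \cite{FSSSSW19}. Arora et al.\ \cite{ABGGMU23} point out the absence of stronger sample complexity bounds for non-convex stationarity.

\paragraph{Our contribution}
We prove that the answer is $\Theta(1/\epsilon^4)$. The lower bound is information theoretic. It applies to model-based methods, to variance reduction, to multi-pass methods and to any form of regularized empirical risk minimization. In high dimension none of them improves on a single pass of \eqref{eq:sgd} by more than a constant factor. In particular, the saving from $1/\epsilon^4$ to $1/\epsilon^3$ for smooth losses depends on the upper bound on their curvature. A lower bound alone does not give it.

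The hard problem is simple to describe. Up to smoothing and truncation, the loss is the distance to a random convex set minus a fixed quadratic. Its landscape is also benign. One point minimizes all the losses at once, and every approximately stationary point lies next to it. The difficulty is that the sample does not determine where this point is.

The result has two limitations. First, the dimension is exponential in $1/\epsilon^2$. Some growth is unavoidable, since on bounded sets $\tilde O(d/\epsilon^2)$ examples suffice in dimension $d$ \cite{DD22}. For smaller $d$ we obtain a lower bound of order $\log (d)/\epsilon^2$, and we do not determine the exact dependence on $d$. Second, the dependence on $\epsilon$ is tight for all fixed values of the other parameters, but the dependence on the initial gap $\Delta$ is shown to be tight only for $\Delta=O(G^2/\rho)$.

\section{Background}
\subsection{Weakly Convex Optimization}
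All norms are Euclidean. A function $F:\reals^d\to\reals$ is \emph{$\rho$-weakly convex} if $F+\frac\rho2\|\cdot\|^2$ is convex. Its Moreau envelope is
\[
\bar F(w)=\min_{w'}\left\{F(w')+\rho\|w'-w\|^2\right\}.
\]
The minimum is attained at a unique point $P(w)$. The envelope is differentiable, and
\begin{equation}\label{eq:moreau}
\nabla\bar F(w)=2\rho\,(w-P(w))\in\partial F(P(w)).
\end{equation}
Thus, if $\|\nabla\bar F(w)\|\le\epsilon$, then $w$ is within $\epsilon/(2\rho)$ of a point that has a subgradient of norm at most $\epsilon$. The upper bound that we will match is the following.

\begin{theorem}[\cite{DD19}]\label{thm:upper}
Let $f(\cdot,z)$ be $G$-Lipschitz and $\rho$-weakly convex for every $z$, and let $F(w)=\E_{z\sim D}f(w,z)$ satisfy $F(0)-\inf F\le\Delta$. Run \eqref{eq:sgd} from $w_1=0$ with $\alpha=\sqrt{\Delta/(\rho G^2n)}$, and draw $\hat w$ uniformly from $w_1,\ldots,w_n$. Then
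\[
\E\|\nabla\bar F(\hat w)\|^2\le 4G\sqrt{\rho\Delta/n}.
\]
\end{theorem}

\subsection{Oracle Complexity and Sample Complexity}
Most lower bounds for stationarity count queries to a local oracle. Carmon et al.\ \cite{CDHS20} construct a chain with $\Omega(1/\epsilon^2)$ links that must be discovered one at a time. Arjevani et al.\ \cite{ACDFSW23} add noise so that each link costs $1/\epsilon^2$ queries, and obtain a bound of $\Omega(1/\epsilon^4)$ stochastic gradients. Recent work gives oracle bounds for unbounded variance \cite{FKUH26}, generalized smoothness \cite{LL26} and minimax problems \cite{SX26}.

We use the same accounting, with $1/\epsilon^2$ stages that cost $1/\epsilon^2$ each. However, the bound of \cite{ACDFSW23} does not answer our question. It constrains the curvature of $F$ but not that of the individual losses. It also hides the chain by a random rotation, which offers no protection against a learner that sees a sampled function in its entirety. Foster et al.\ \cite{FSSSSW19} formalized this second distinction and showed that it matters. For convex losses the sample complexity is logarithmic in the smoothness constant, while the oracle complexity is polynomial in it.

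Our convex losses draw on constructions in which empirical risk minimization fails. Shalev-Shwartz et al.\ \cite{SSSS09} use coordinates that no example reveals, and Feldman \cite{F16} uses a convex loss defined by a random subset of an exponentially large code. Areces et al.\ \cite{ADS26} exhibit convex losses whose empirical minimizers are far from stationary. These examples defeat particular learning rules, and the problems themselves are learnable with regularization. Here we need to defeat every rule.

\section{Problem setup}
A \emph{$(G,\rho)$-loss} in dimension $d$ is a function $f:\reals^d\times\Z\to\reals$ such that $f(\cdot,z)$ is $G$-Lipschitz and $\rho$-weakly convex for every $z\in\Z$. A distribution $D$ over $\Z$ defines the population risk $F(w)=\E_{z\sim D}f(w,z)$. We say that $D$ has \emph{gap} at most $\Delta$ if $F(0)-\inf F\le\Delta$. A \emph{learner} is any randomized map from $\Z^n$ to $\reals^d$. It may depend on $f$ and on all the parameters, but not on $D$.

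\begin{definition}
The sample complexity $n_d(\epsilon)=n_d(\epsilon;G,\rho,\Delta)$ is the least $n$ with the following property. For every $(G,\rho)$-loss in dimension $d$ there is a learner that, given $n$ i.i.d.\ examples from any $D$ with gap at most $\Delta$, returns $\hat w$ such that
\[
\Pr\left(\|\nabla\bar F(\hat w)\|\le\epsilon\right)\ge 2/3.
\]
The dimension-free sample complexity is $n(\epsilon)=\sup_d n_d(\epsilon)$.
\end{definition}

Throughout, we write
\[
\Lambda=\min\{\rho\Delta,\,G^2\}.
\]
The interesting range is $\epsilon=O(\sqrt\Lambda)$. Indeed, \eqref{eq:moreau} and the inequality $\rho\|P(0)\|^2\le\Delta$ give $\|\nabla\bar F(0)\|\le2\sqrt\Lambda$, so for larger $\epsilon$ no examples are needed.

\section{Main Results}
Our main theorem gives a weakly convex problem on which every learner fails. It is proved in Section~\ref{sec:proofmain}.

\begin{theorem}\label{thm:main}
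There are absolute constants $c,C>0$ such that the following holds whenever $0<\epsilon\le c\sqrt\Lambda$. There are a dimension $d\le C\,4^{\Lambda/\epsilon^2}(G/\epsilon)^{14}$, a differentiable $(G,\rho)$-loss $f$ over a finite set $\Z$, and a finite family of distributions with gap at most $\Delta$, such that:
\begin{enumerate}
\item For each distribution in the family there is a point $w^\star$ that minimizes $f(\cdot,z)$ for every $z$ in its support. Every $w$ with $\|\nabla F(w)\|\le\epsilon$ satisfies $\|w-w^\star\|\le10\epsilon/\rho$.
\item For every learner that receives
\[
n\le c\,\frac{\Lambda G^2}{\epsilon^4}
\]
examples, there is a distribution in the family under which the following holds with probability at least $0.99$. The output $\hat w$ satisfies $\|\nabla\bar F(\hat w)\|>\epsilon$, and it is at distance at least $c\sqrt\Lambda/\rho$ from every $w$ with $\|\nabla F(w)\|\le\epsilon$.
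\end{enumerate}
\end{theorem}

The distance in the second item does not shrink with $\epsilon$. So the bound is not tied to the Moreau envelope: coming within constant distance of an approximately stationary point is already this hard. Combining Theorems~\ref{thm:upper} and~\ref{thm:main}, and applying Markov's inequality to the former, settles the question.

\begin{corollary}
If $\rho\Delta\le G^2$ and $\epsilon\le c\sqrt{\rho\Delta}$, then
\[
n(\epsilon)=\Theta\left(\frac{\rho\Delta G^2}{\epsilon^4}\right).
\]
For all fixed $G,\rho,\Delta>0$ we have $n(\epsilon)=\Theta(1/\epsilon^4)$ as $\epsilon\to0$.
\end{corollary}

A shorter version of the same construction fits in lower dimension.

\begin{corollary}\label{cor:dim}
If $\epsilon\le c\sqrt\Lambda$ and $d\ge(G/\epsilon)^{30}$, then
\[
n_d(\epsilon)=\Omega\left(\frac{G^2}{\epsilon^2}\min\left\{\frac{\Lambda}{\epsilon^2},\,\log d\right\}\right).
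\]
\end{corollary}

\section{The Lower Bound}
We work in units where $\rho=1$ and the target accuracy is $1/10$, and rescale at the end. The construction has two parameters, an integer $T$ and a probability $p$. The gap will be at most $T$, the Lipschitz constant will be $O(1/\sqrt p)$, and the learner will need $\Omega(T/p)$ examples.

After an overview, Section~\ref{sec:construction} defines the loss and states three lemmas about it. Section~\ref{sec:proofmain} derives the main results from these lemmas, and the remaining subsections prove them.

\subsection{Brief overview}
The unknown is a string $\mu\in\cube^k$, and an example reveals each of its bits with probability $p$. After $n$ examples about an $e^{-pn}$ fraction of the bits is still unknown. Hence recovering all but a $2^{-T}$ fraction takes about $T/p$ examples. We want every stationary point to encode $\mu$ to this precision.

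\paragraph{Many resolutions} We embed strings in $T$ blocks of coordinates, as one unit vector per block. In block $t$, two strings are almost parallel if they differ in much less than a $2^{-t}$ fraction of their bits, and almost orthogonal if they differ in much more. The convex part of the loss is the distance to the convex hull of the embedded strings that agree with the example. An example detects about a $p$ fraction of a small squared error, so we multiply this distance by about $1/\sqrt p$ to get a constant slope in the population.

\paragraph{The concave term} The convex problem alone is easy. The learner can average the embeddings of all strings consistent with its sample, and the blocks that it cannot determine average to almost zero. We therefore subtract $\|x\|^2/2$. This pays $1/2$ for each block of full norm. At the first incomplete block it creates a constant slope towards completing that block.

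\paragraph{Wrong guesses} The concave term also rewards filling blocks with the wrong string. If $x$ has squared norm $\omega$ orthogonal to the true embedding, the reward is of order $\omega$. The estimate above only promises a penalty of order $\sqrt\omega$, and $\omega$ can be as large as $T$. Raising the Lipschitz constant by a factor $\sqrt T$ would fix this, but the resulting bound would fall back to $1/\epsilon^2$.

The main step, Lemma~\ref{lem:error}, shows that no increase is needed. In a suitable basis, each coordinate of the error is indexed by a set of wrong bits, and an example detects the coordinate if it reveals any bit in the set. For an average of embedded strings, the sets of any one size carry squared norm at most $3$. So half of the error lies on sets of size at least $\omega/6$, and these are detected with probability of order $p\omega$. The distance is then of order $\sqrt p\,\omega$, and the penalty is of order $\omega$, as required.

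\subsection{The Construction}\label{sec:construction}
Fix an integer $T\ge100$ and $0<p\le1/T$. Set
\[
M=\frac{44}{\sqrt p},\qquad L=50M^2,\qquad \beta=\frac{\sqrt p}{2000},\qquad k=\left\lceil\frac{4^T}{\beta^4}\right\rceil,\qquad \lambda_t=\frac{2^t}{16k}\quad(t\ge0).
\]
Note that $\sqrt T\le1/\sqrt p$ and $\lambda_T\le1/2$. Let $h(a,a')$ denote the Hamming distance on $\cube^k$. The next lemma is a standard random features argument \cite{RR07} for the noise kernel on the cube \cite{OD14}. Its proof is in Appendix~\ref{app:features}.

\begin{lemma}\label{lem:features}
For some $m=O(kT^2/\beta^4)$ there are maps $\phi_1,\ldots,\phi_T$ from $\cube^k$ to the unit sphere of $\reals^m$ such that, for all $t,a,a'$,
\[
\left|\langle\phi_t(a),\phi_t(a')\rangle-e^{-\lambda_th(a,a')}\right|\le\frac{\beta^2}{4T}.
\]
\end{lemma}

Let $d=Tm$, so that $d=O(4^Tp^{-7})$. For $a\in\cube^k$ and $s\in[0,k]$ define
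\[
\gamma(a,s)=\left(e^{-\lambda_1s}\phi_1(a),\ldots,e^{-\lambda_Ts}\phi_T(a)\right)\in\reals^d.
\]
We have $\|\gamma(a,s)\|\le\sqrt T$, with equality at $s=0$. As $s$ decreases, the blocks reach full norm one after another.

\paragraph{Defining the distributions:} An example is a pair $z=(R,b)$ with $R\subseteq[k]$ and $b\in\cube^R$. For $\mu\in\cube^k$, the distribution $D_\mu$ places each $i\in[k]$ in $R$ independently with probability $p$, and returns $(R,\mu_R)$.

\paragraph{Defining $f$:} To $z=(R,b)$ we associate the compact convex set
\[
K_z=\conv\left\{\gamma(a,s):a_R=b,\ s\in[0,k]\right\}.
\]
We use two Huber functions,
\[
H(r)=\begin{cases}Lr^2/2& 0\le r\le M/L,\\ Mr-M^2/(2L)& r>M/L,\end{cases}
\qquad
Q(x)=\begin{cases}\|x\|^2/2&\|x\|\le\sqrt T,\\ \sqrt T\|x\|-T/2&\|x\|>\sqrt T,\end{cases}
\]
and define
\[
f(x,z)=H(\dist(x,K_z))-Q(x).
\]
The loss does not depend on $\mu$. The gradient of $Q$ is the projection $\pi$ onto the ball of radius $\sqrt T$ around the origin. Since $M^2/(2L)=1/100$, for every $r\ge0$ we have
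\begin{equation}\label{eq:H}
Mr-\tfrac1{100}\le H(r)\le Mr.
\end{equation}
Let $F_\mu$ be the population risk under $D_\mu$. The initial point is $x_0=\E_a\gamma(a,k)$ with $a$ uniform in $\cube^k$. It does not depend on $\mu$ either.

The first lemma locates the stationary points. The second checks that the problem belongs to our class, and the third shows that the learner cannot reach those points.

\begin{lemma}\label{lem:landscape}
For every $\mu$ and $x$, if $\|\nabla F_\mu(x)\|\le1/10$ then $\|x-\gamma(\mu,0)\|\le1/2$.
\end{lemma}

\begin{lemma}\label{lem:regular}
The function $f$ is a differentiable $(45/\sqrt p,1)$-loss. For every $\mu$, the point $x^\star=(1+1/L)\gamma(\mu,0)$ minimizes $f(\cdot,z)$ for all $z$ in the support of $D_\mu$, and $F_\mu(x_0)-F_\mu(x^\star)\le T$.
\end{lemma}

\begin{lemma}\label{lem:stat}
For every learner with $n\le T/(4p)$ examples there is a $\mu$ such that, under $D_\mu$, its output $\hat x$ satisfies $\|\hat x-\gamma(\mu,0)\|>\sqrt T/4$ with probability at least $0.99$.
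\end{lemma}

\subsection{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:dim}}\label{sec:proofmain}
Set
\[
p=\left(\frac{450\,\epsilon}{G}\right)^2,\qquad T=\left\lfloor\frac{\Lambda}{(450\,\epsilon)^2}\right\rfloor,\qquad \ell=\frac{10\epsilon}{\rho}.
\]
For $c\le1/4500$ we have $T\ge100$, and $pT\le1$ because $\Lambda\le G^2$. Consider the distributions $D_\mu$ together with the rescaled loss
\[
(w,z)\mapsto\rho\ell^2f(x_0+w/\ell,\,z).
\]
Gradients are multiplied by $\rho\ell=10\epsilon$. By Lemma~\ref{lem:regular}, the rescaled loss is $\rho$-weakly convex, its Lipschitz constant is at most $450\epsilon/\sqrt p=G$, and the gap is at most $\rho\ell^2T=100\epsilon^2T/\rho\le\Delta$. The dimension is $O(4^T(G/\epsilon)^{14})$.

Write $x=x_0+w/\ell$. Then $\|\nabla F(w)\|\le\epsilon$ if and only if $\|\nabla F_\mu(x)\|\le1/10$. By Lemma~\ref{lem:landscape}, such an $x$ is within $1/2+\sqrt T/L\le1$ of $x^\star$. This proves the first item, with $w^\star=\ell(x^\star-x_0)$.

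For the second item, note that $T/(4p)\ge\Lambda G^2/(8\cdot450^4\epsilon^4)$, so Lemma~\ref{lem:stat} applies when $c$ is small enough. Together with Lemma~\ref{lem:landscape}, it shows that for some $\mu$, with probability at least $0.99$, the distance from $\hat w$ to every $w$ with $\|\nabla F(w)\|\le\epsilon$ exceeds
\[
\ell\left(\frac{\sqrt T}{4}-\frac12\right)\ge\frac{\ell\sqrt T}{5}=\frac{2\epsilon\sqrt T}{\rho}.
\]
This is at least $\sqrt\Lambda/(450\rho)$. It is also larger than $\epsilon/(2\rho)$, so \eqref{eq:moreau} gives $\|\nabla\bar F(\hat w)\|>\epsilon$.

For Corollary~\ref{cor:dim}, replace $T$ by $\min\{T,\lfloor(\log_2d)/4\rfloor\}$. Since $G/\epsilon\ge1/c$, for small enough $c$ this is still at least $100$, and the construction has dimension $O(\sqrt d\,(G/\epsilon)^{14})\le d$. Pad it with coordinates on which the loss does not depend. The argument above again shows that $T/(4p)$ examples do not suffice. \qed

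\subsection{Proof of Lemma~\ref{lem:landscape}}
Fix $\mu$. Expectations over $R$ refer to the example $z=(R,\mu_R)$ drawn from $D_\mu$, and we write $K_R$ for $K_z$.

\subsubsection{Technical preliminaries}\label{sec:ideal}
It is convenient to compute with features whose inner products are exactly $e^{-\lambda_th}$. For $a\in\cube^k$ let $B(a)=\{i:a_i\ne\mu_i\}$ be its set of wrong bits. For $B\subseteq[k]$ let $\Psi_t(B)$ be the vector, indexed by subsets $A\subseteq[k]$, with
\[
\Psi_t(B)_A=\begin{cases}e^{-\lambda_t(|B|-|A|)}\left(1-e^{-2\lambda_t}\right)^{|A|/2}&A\subseteq B,\\0&\text{otherwise.}\end{cases}
\]
The binomial theorem over $A\subseteq B\cap B'$ gives $\langle\Psi_t(B),\Psi_t(B')\rangle=e^{-\lambda_t|B\triangle B'|}$. Also, $|B(a)\triangle B(a')|=h(a,a')$.

A \emph{mixture} is a finitely supported distribution $\nu$ over pairs $(a,s)\in\cube^k\times[0,k]$. It defines a point $x(\nu)\in\reals^d$, and a vector $X(\nu)$ indexed by $t\in[T]$ and $A\subseteq[k]$:
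\[
x(\nu)=\E_\nu\,\gamma(a,s),\qquad X(\nu)_{t,A}=\E_\nu\left[e^{-\lambda_ts}\,\Psi_t(B(a))_A\right].
\]
Both have norm at most $\sqrt T$. By Lemma~\ref{lem:features}, any two mixtures satisfy
\begin{equation}\label{eq:transfer}
\begin{aligned}
\big|\langle x(\nu),x(\nu')\rangle-\langle X(\nu),X(\nu')\rangle\big|&\le\beta^2/4,\\
\big|\,\|x(\nu)-x(\nu')\|-\|X(\nu)-X(\nu')\|\,\big|&\le\beta.
\end{aligned}
\end{equation}
The second line follows from the first, because the squared distances differ by at most $\beta^2$.

The true string has $B(\mu)=\emptyset$ and uses only the coordinates with $A=\emptyset$. The next lemma bounds the \emph{squared} norm of all other coordinates by the \emph{first} power of a distance.

\begin{lemma}\label{lem:error}
For each $R\subseteq[k]$, let $\nu_R$ be a mixture supported on pairs with $a_R=\mu_R$. Let $\bar\nu=\E_R\nu_R$, $\bar X=X(\bar\nu)$ and
\[
\omega=\sum_{t=1}^T\sum_{A\ne\emptyset}\bar X_{t,A}^2.
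\]
Then
\[
\omega\le\frac5{\sqrt p}\left(\E_R\|X(\nu_R)-\bar X\|+\beta\right).
\]
\end{lemma}

\begin{proof}
Put $\omega_A=\sum_t\bar X_{t,A}^2$. We first show that
\begin{equation}\label{eq:spread}
\sum_{|A|=j}\omega_A\le3\quad\text{for all }j\ge1,\qquad\qquad\sum_{A\ni i}\omega_A\le4\lambda_T\quad\text{for all }i\in[k].
\end{equation}
By Jensen's inequality, $\bar X_{t,A}^2\le\E_{\bar\nu}[\Psi_t(B(a))_A^2]$. So it is enough to prove \eqref{eq:spread} with $\sum_t\Psi_t(B)_A^2$ in place of $\omega_A$, for an arbitrary fixed $B$.

Let $(\xi_i)_{i\in B}$ be independent exponential variables of rate one, and let $A_t=\{i\in B:\xi_i\le2\lambda_t\}$. Then $A_0\subseteq A_1\subseteq\cdots\subseteq A_T$ and
\[
\Pr(A_t=A)=\Psi_t(B)_A^2.
\]
The second bound in \eqref{eq:spread} follows from $\sum_{t=1}^T\Pr(i\in A_t)\le\sum_{t=1}^T2\lambda_t\le4\lambda_T$. For the first, condition on $A_t$. Each of its elements belongs to $A_{t-1}$ with probability
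\[
\frac{1-e^{-\lambda_t}}{1-e^{-2\lambda_t}}=\frac1{1+e^{-\lambda_t}}\le\frac23.
\]
Hence, for $j\ge1$,
\[
\Pr(|A_t|=j)\le3\Pr\left(|A_{t-1}|<j,\ |A_t|=j\right).
\]
The events on the right are disjoint for different $t$, so the sum over $t$ is at most $3$. This proves \eqref{eq:spread}.

Next, a string in the support of $\nu_R$ has no wrong bit in $R$. Therefore $X(\nu_R)_{t,A}=0$ whenever $A\cap R\ne\emptyset$, and
\begin{equation}\label{eq:W}
\|X(\nu_R)-\bar X\|^2\ge W,\qquad\text{where}\quad W=\sum_{A:\,A\cap R\ne\emptyset}\omega_A.
\end{equation}
We bound the mean and the variance of $W$.

By \eqref{eq:spread}, the sets with $1\le|A|<\omega/6$ have total weight at most $\omega/2$. Since $p\omega\le pT\le1$, every other nonempty set meets $R$ with probability at least $1-e^{-p\omega/6}\ge p\omega/12$. Thus
\[
\E W\ge p\omega^2/24.
\]
Disjoint sets meet $R$ independently, so by \eqref{eq:spread} again,
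\[
\mathrm{Var}(W)\le\sum_{A\cap A'\ne\emptyset}\omega_A\omega_{A'}\le\sum_{i=1}^k\Big(\sum_{A\ni i}\omega_A\Big)^2\le16k\lambda_T^2=\frac{4^T}{16k}\le\beta^4.
\]
Finally, $\sqrt{\E W}\le\sqrt W+\sqrt{|W-\E W|}$ holds pointwise. Taking expectations and using Jensen's inequality,
\[
\omega\sqrt{p/24}\le\sqrt{\E W}\le\E\sqrt W+\mathrm{Var}(W)^{1/4}\le\E\sqrt W+\beta.
\]
The lemma follows from \eqref{eq:W} and $\sqrt{24}\le5$.
\end{proof}

\subsubsection{An inequality satisfied by stationary points}
Write $F_\mu=\psi-Q$, where $\psi(x)=\E_RH(\dist(x,K_R))$ is convex. Fix $x$ and suppose that $g=\nabla F_\mu(x)$ has norm at most $1/10$. Let
\[
\delta=\E_R\dist(x,K_R).
\]
The point of $K_R$ nearest to $x$ equals $x(\nu_R)$ for some mixture $\nu_R$ supported on pairs with $a_R=\mu_R$. Define $\bar\nu$, $\bar X$ and $\omega$ as in Lemma~\ref{lem:error}, and let $\bar x=x(\bar\nu)=\E_Rx(\nu_R)$. Then $\|x-\bar x\|\le\delta$ and $\E_R\|x(\nu_R)-\bar x\|\le2\delta$. By \eqref{eq:transfer} and Lemma~\ref{lem:error},
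\begin{equation}\label{eq:omega}
\omega\le\frac{10(\delta+\beta)}{\sqrt p}=\frac{10\delta}{\sqrt p}+0.005.
\end{equation}

For $t=0,\ldots,T$ let
\[
u_t=\E_{\bar\nu}\,e^{-\lambda_t(s+|B(a)|)},
\]
and let $u=(u_1,\ldots,u_T)$. For $t\ge1$ we have $u_t=\bar X_{t,\emptyset}$.

Let $\nu'$ be any mixture supported on $\{\mu\}\times[0,k]$. Put $y=x(\nu')$, $Y=X(\nu')$ and $v=(Y_{t,\emptyset})_{t=1}^T$. The point $y$ lies in every $K_R$, so $\psi(y)=0$. Since $\psi$ is convex and $\nabla\psi(x)=\pi(x)+g$,
\begin{align*}
\psi(x)&\le\langle\pi(x)+g,\,x-y\rangle\\
&=\langle\bar x+g,\,\bar x-y\rangle+\langle\pi(x)-\bar x,\,\bar x-y\rangle+\langle\pi(x)+g,\,x-\bar x\rangle.
\end{align*}
The projection $\pi$ is nonexpansive and fixes $\bar x$, so the second term is at most $2\sqrt T\delta$. The third is at most $(\sqrt T+1/10)\delta$. Together they are at most $4\delta/\sqrt p$.

For the first term we use \eqref{eq:transfer} and the fact that $Y$ vanishes on all coordinates with $A\ne\emptyset$:
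\begin{align*}
\langle\bar x+g,\,\bar x-y\rangle
&\le\langle\bar X,\bar X-Y\rangle+\tfrac1{10}\|\bar X-Y\|+\beta\\
&\le\omega-\langle u,v-u\rangle+\tfrac1{10}\sqrt\omega+\tfrac1{10}\|v-u\|+\beta\\
&\le2\omega-\langle u,v-u\rangle+\tfrac1{10}\|v-u\|+\tfrac1{400}+\beta.
\end{align*}
On the other hand, \eqref{eq:H} gives $\psi(x)\ge44\delta/\sqrt p-0.01$. We combine these bounds with \eqref{eq:omega}. The additive constants sum to $0.01+0.01+0.0025+\beta\le0.03$, and we obtain
\begin{equation}\label{eq:master}
\frac{20\delta}{\sqrt p}+\langle u,v-u\rangle-\frac1{10}\|v-u\|\le0.03.
\end{equation}

\subsubsection{Completing the proof}
We apply \eqref{eq:master} with two choices of $\nu'$.

\paragraph{Advancing by one block.} Let $\nu'$ be the law of $\big(\mu,(s+|B(a)|)/2\big)$ for $(a,s)\sim\bar\nu$. Its second entry lies in $[0,k]$, and $v_t=u_{t-1}$ because $\lambda_t=2\lambda_{t-1}$.

Each difference $u_{t-1}-u_t$ is an average of numbers of the form $\theta-\theta^2$ with $\theta\in[0,1]$, so it lies in $[0,1/4]$. The differences sum to at most $1$, and hence $\|v-u\|^2\le1/4$. Also, $\lambda_0(s+|B(a)|)\le1/8$, which gives $u_0^2\ge e^{-1/4}\ge3/4$. Therefore
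\[
\langle u,v-u\rangle=\sum_{t=1}^Tu_t(u_{t-1}-u_t)=\frac{u_0^2-u_T^2-\|v-u\|^2}{2}\ge\frac14-\frac{u_T^2}2.
\]
If $u_T\le1/2$, then the left side of \eqref{eq:master} is at least $1/8-1/20>0.03$, a contradiction. So $u_t\ge u_T>1/2$ for every $t$.

\paragraph{Moving to the end.} Now let $\nu'$ be the point mass at $(\mu,0)$, so that $y=\gamma(\mu,0)$ and $v_t=1$ for all $t$. Write $r=\|v-u\|$. Since $1/2<u_t\le1$,
\[
\langle u,v-u\rangle=\sum_tu_t(1-u_t)\ge r^2.
\]
As $r^2-r/10\ge r^2/2-0.005$, inequality \eqref{eq:master} yields
\[
\frac{20\delta}{\sqrt p}+\frac{r^2}2\le0.035.
\]
Thus $r^2\le0.07$ and $\delta\le0.002$, and \eqref{eq:omega} gives $\omega\le0.0225$. By \eqref{eq:transfer},
\[
\|x-\gamma(\mu,0)\|\le\delta+\beta+\|\bar X-Y\|=\delta+\beta+\sqrt{\omega+r^2}\le\frac12.
\]
This proves Lemma~\ref{lem:landscape}. \qed

\subsection{Proof of Lemma~\ref{lem:regular}}
\paragraph{Regularity.} We have
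\[
H(\dist(x,K_z))=\min_y\left\{M\dist(y,K_z)+\tfrac L2\|x-y\|^2\right\}.
\]
This is a Moreau envelope of a convex $M$-Lipschitz function, so it is convex, differentiable and $M$-Lipschitz. The function $Q$ is differentiable and $\sqrt T$-Lipschitz. Moreover, $\|x\|^2/2-Q(x)$ is half the squared distance from $x$ to a ball, which is convex. Hence $f(\cdot,z)$ is $1$-weakly convex, with Lipschitz constant at most $M+\sqrt T\le45/\sqrt p$.

\paragraph{The common minimizer.} The set $K_z$ lies in the ball of radius $\sqrt T$, so $Q(x)\le T/2+\sqrt T\dist(x,K_z)$. Since $\sqrt T\le M$,
\[
f(x,z)\ge-\frac T2+\min_{r\ge0}\left\{H(r)-\sqrt T\,r\right\}=-\frac T2-\frac T{2L}.
\]
If $z$ is in the support of $D_\mu$, then $K_z$ contains $\gamma(\mu,0)$, which has norm $\sqrt T$. It follows that $\dist(x^\star,K_z)=\sqrt T/L$ and $Q(x^\star)=T/2+T/L$. So $x^\star$ attains the bound above.

\paragraph{The gap.} We use the notation of Section~\ref{sec:ideal}. Let $\nu_0$ be the law of $(a,k)$ for uniform $a$, so that $x_0=x(\nu_0)$. Let $\nu_R$ be the same law conditioned on $a_R=\mu_R$, so that $x(\nu_R)\in K_R$.

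Put $\theta_t=(1+e^{-\lambda_t})/2$, and draw two strings $a,a'$ independently. If both come from $\nu_R$, then $\E e^{-\lambda_th(a,a')}=\theta_t^{k-|R|}$. If at least one comes from $\nu_0$, this expectation is $\theta_t^k$. Since $1-\theta_t\le\lambda_t/2$,
\[
\|X(\nu_R)-X(\nu_0)\|^2=\sum_{t=1}^Te^{-2\lambda_tk}\left(\theta_t^{k-|R|}-\theta_t^k\right)\le\frac{|R|}{2k}\sum_{t=1}^T\lambda_tk\,e^{-2\lambda_tk}.
\]
We have $\lambda_tk\,e^{-2\lambda_tk}\le e^{-\lambda_tk}-e^{-\lambda_{t+1}k}$, so the last sum is at most $1$. As $\E|R|=pk$, inequality \eqref{eq:transfer} gives
\[
\E_R\dist(x_0,K_R)\le\sqrt{p/2}+\beta\le\sqrt p.
\]
By \eqref{eq:H} and $Q\ge0$, we get $F_\mu(x_0)\le M\sqrt p=44$. The gap is therefore at most $44+T/2+T/(2L)\le T$, where we used $T\ge100$. \qed

\subsection{Proof of Lemma~\ref{lem:stat}}
Draw $\mu$ uniformly from $\cube^k$, and then draw the sample from $D_\mu$. Each bit is revealed by none of the examples, independently of the other bits, with probability
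\[
q=(1-p)^n\ge4^{-pn}\ge2^{-T/2}.
\]
Obtain $\mu'$ from $\mu$ by redrawing the unrevealed bits uniformly. Given the sample and the learner's randomness, $\mu$ and $\mu'$ are independent and identically distributed.

Let $E$ be the event that $\|\hat x-\gamma(\mu,0)\|\le\sqrt T/4$, and let $E'$ be the same event for $\mu'$. Conditional independence and Jensen's inequality give
\[
\Pr(E)^2\le\Pr(E\cap E').
\]
On $E\cap E'$ we have $\|\gamma(\mu,0)-\gamma(\mu',0)\|^2\le T/4$. Write $h=h(\mu,\mu')$ and $\tau=\lceil3T/4\rceil$. Both vectors have squared norm $T$, so by Lemma~\ref{lem:features},
\[
\frac{7T}8\le\langle\gamma(\mu,0),\gamma(\mu',0)\rangle\le\sum_{t=1}^Te^{-\lambda_th}+1\le\frac{3T}4+Te^{-\lambda_\tau h}+1.
\]
Hence $E\cap E'$ implies $e^{-\lambda_\tau h}\ge1/16$.

Unconditionally, $h$ is binomial with parameters $k$ and $q/2$. Using $1-e^{-\lambda_\tau}\ge\lambda_\tau/2$,
\[
\E e^{-\lambda_\tau h}=\left(1-\frac q2\left(1-e^{-\lambda_\tau}\right)\right)^k\le e^{-kq\lambda_\tau/4}\le\exp\left(-2^{T/4}/64\right).
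\]
By Markov's inequality and $T\ge100$, we get $\Pr(E\cap E')\le16\exp(-2^{T/4}/64)\le10^{-4}$. So $\Pr(E)\le0.01$ on average over $\mu$, and therefore for some fixed $\mu$. \qed

\appendix
\section{Proof of Lemma~\ref{lem:features}}\label{app:features}
Let $\eta=\beta^2/(4T)$ and $m=\lceil4(k+1)/\eta^2\rceil$, and fix $t$. Draw independent sets $J_1,\ldots,J_m\subseteq[k]$, where each set contains each element independently with probability $(1-e^{-\lambda_t})/2$. Define
\[
\phi_t(a)=\frac1{\sqrt m}\Big(\prod_{i\in J_1}a_i,\ \ldots,\ \prod_{i\in J_m}a_i\Big).
\]
This is a unit vector. For fixed $a,a'$, the inner product $\langle\phi_t(a),\phi_t(a')\rangle$ is an average of $m$ independent signs, each with mean $e^{-\lambda_th(a,a')}$. By Hoeffding's inequality, it deviates from this mean by more than $\eta$ with probability at most $2e^{-m\eta^2/2}\le2e^{-2(k+1)}$. There are $4^k$ pairs, and $2\cdot4^ke^{-2(k+1)}<1$. So some choice of the sets works for all pairs at once. \qed

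\end{document}
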